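# Solutions of Bounded Variation and First-Order Time-Stepping for Differential Linear Complementarity Systems without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential linear complementarity systems (DLCS) with Lipschitz inputs when the solution set of the complementarity constraints is not convex and has no continuous selection. For an arbitrary matrix $M$, we determine exactly the initial right-hand sides from which every DLCS has a local solution with a multiplier of bounded variation. For all $M$ outside a proper algebraic set, these are all the interior points of the LCP-range. In particular, for almost every $M$, the DLCS is solvable for all data if and only if $M$ is a Q-matrix. The proof constructs a selection rule with hysteresis for the implicit time-stepping scheme. On an interval of existence independent of the step size $h$, each numerical trajectory lies within $O(h)$ of an exact solution, which may depend on $h$, uniformly in both the state and the multiplier. For nondegenerate matrices of nonzero degree, the rule and its step size bound are explicit. Finally, we give a strictly copositive DLCS that has no solution on any interval, so the exceptional set cannot be removed.

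**Keywords:** differential linear complementarity system, Q-matrix, nondegenerate matrix, bounded variation, time-stepping scheme, hysteresis.

**AMS Subject Classifications:** 90C33, 34A60, 65L20

## 1 Introduction

Let $A\in R^{m\times m}$, $B\in R^{m\times n}$, $N\in R^{n\times m}$ and $M\in R^{n\times n}$, and let $f:[0,T]\to R^m$ and $g:[0,T]\to R^n$ be Lipschitz continuous. These data define the differential linear complementarity system (DLCS)

$$
\begin{aligned}
\dot x(t)&=Ax(t)+By(t)+f(t),\qquad x(0)=x_0,\\
y(t)&\in \mathrm{SOL}(q(t),M),\qquad q(t):=Nx(t)+g(t).
\end{aligned}\tag{1.1}
$$

Here $\mathrm{SOL}(q,M)=\{y: 0\le y\perp q+My\ge0\}$ is the solution set of the linear complementarity problem LCP$(q,M)$. The *LCP-range* $R_{LCP}(M)$ consists of the vectors $q$ for which this set is nonempty, and $M$ is a *Q-matrix* if $R_{LCP}(M)=R^n$.

A *solution* of (1.1) is a pair of an absolutely continuous $x$ and an integrable $y$ that satisfies (1.1) almost everywhere. It is a *BV solution* if $y$ has bounded variation and $y(t)\in\mathrm{SOL}(q(t),M)$ for every $t$.

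For $h=T/N_h$, $t_i=ih$ and $\theta\in[0,1]$, the time-stepping scheme for (1.1) is

$$
\begin{aligned}
x^{i+1}&=x^i+h\,[A(\theta x^i+(1-\theta)x^{i+1})+By^{i+1}+f(t_{i+1})],\\
y^{i+1}&\in\mathrm{SOL}(q^{i+1},M),\qquad q^{i+1}:=Nx^{i+1}+g(t_{i+1}).
\end{aligned}\tag{1.2}
$$

Its behavior depends on which solution $y^{i+1}$ is taken.

The standard convergence theory handles this choice in one of two ways. The first uses convexity of the solution set to pass to weak limits of the multipliers; see Pang and Stewart [13], Han, Tiwari, Camlibel and Pang [9], and Chen and Wang [5]. The second uses a Lipschitz solution function $y(q)$. Chen and Xiang [6] obtained such a function from the least element when $M$ is a Z-matrix. If $q(0)$ is an interior point of the LCP-range, they proved local existence and an $O(h)$ error bound. They also treated *nondegenerate* matrices, whose principal minors are all nonzero, under the assumption that a continuous solution function is available.

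That assumption can fail for simple matrices. For $M=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, the multiplier may be forced to jump, and the least-norm scheme may be unable to take its first step (Example 4.1). In this paper we remove the assumption. We show that local existence and first-order accuracy under the interior point condition hold for almost every matrix.

In Section 2, we associate with each $M$ an open cone $\Omega(M)\subseteq\operatorname{int}R_{LCP}(M)$. It is the domain of the largest lower semicontinuous submap of $\mathrm{SOL}(\cdot,M)$. On closed subcones of $\Omega(M)\cup\{0\}$ we construct a *potential* $\Phi(q,y)$, which takes over the role of the least element. We then prove that

$$
\Omega(M)=\operatorname{int}R_{LCP}(M)\quad\text{for all $M$ outside a proper algebraic set.}
$$

For a nondegenerate matrix of nonzero degree, we give a potential on all of $R^n$ as the value of an assignment problem.

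In Section 3, we study the following scheme. Let $X_i(v)$ be the vector $x^{i+1}$ given by the first line of (1.2) when $y^{i+1}=v$, and let $Q_i(v)=NX_i(v)+g(t_{i+1})$.

**Time-Stepping Scheme with Hysteresis**

$$
y^{i+1}\in\operatorname*{argmin}_{v\in R^n}\Big\{\Phi(Q_i(v),v)+\tfrac13\|v-y^i\|\Big\},\qquad x^{i+1}=X_i(y^{i+1}).\tag{1.3}
$$

We show that (1.3) solves (1.2) whenever $q^{i+1}$ lies in the set where $\Phi$ is a potential. The multipliers have variation bounded independently of $h$. As long as the trajectories remain in that set, limits of numerical trajectories are BV solutions, and each numerical trajectory is within $O(h)$ of a BV solution.

In Section 4, we prove three results on solvability.

* For every $M$, we have $q_0\in\Omega(M)$ if and only if every DLCS with matrix $M$ and $q(0)=q_0$ has a local BV solution.
* For almost every $M$, a solution starting in $\operatorname{int}R_{LCP}(M)$ exists until time $T$ or until $q(t)$ reaches the boundary of the range. Hence, for these $M$, the DLCS is solvable for all data if and only if $M$ is a Q-matrix.
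* There is a DLCS with a strictly copositive $6\times6$ matrix that has no solution on any interval, although (1.2) is solvable for all small $h$.

The closest earlier existence result known to us is that of Bielawski and Górniewicz [2] on implicit differential equations. They used the fixed point index to find a lower semicontinuous submap of a zero-dimensional fixed point set. Together with existence theorems for lower semicontinuous inclusions [3], their method gives a solution with measurable $y$ when $M$ is nondegenerate and has nonzero degree. That special case should be credited to them. To our knowledge, the bounded variation of $y$, the exact criterion, the generic theorem without a degree assumption, the error bound and the counterexample are new. For inputs with rational Laplace transform, a different approach to existence is given in [10].

We borrow several other ideas. Incremental minimization with a dissipation term, followed by Helly's theorem, comes from the theory of rate-independent systems [12]. The assignment cost in Section 2.2 is a variant of the minimal connection of [4]. Lemmas 2.1 and 2.2 are a form of Athanasiadis's description of very generic discriminantal arrangements [1] (see also [11]), and we include short proofs. The error bound is of the type introduced by Filippov for Lipschitz inclusions [8].

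Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\operatorname{Var}$ is the pointwise total variation in this norm.

## 2 Persistent solutions and potentials of LCP$(q,M)$

Let $H$ be a subspace of $R^n$. We identify a multifunction $\Gamma:H\rightrightarrows R^n$ with its graph. A subset $S\subseteq\Gamma$ is *lower semicontinuous* (lsc) if the projection of $S\cap W$ to $H$ is open for every open $W\subseteq H\times R^n$. Empty values are allowed.

Unions of lsc sets are lsc, so $\Gamma$ has a largest lsc subset $\Gamma^\circ$. Its domain is open. If $\Gamma$ is a cone, then $\Gamma^\circ$ is invariant under positive scaling. The intersection of an lsc set with an open set is again lsc.

The graph $\Gamma_M$ of $\mathrm{SOL}(\cdot,M)$ is a union of $2^n$ polyhedral cones. We call the elements of $\Gamma_M^\circ(q)$ the *persistent solutions* of LCP$(q,M)$, and we set

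$$\Omega(M)=\{q:\Gamma_M^\circ(q)\neq\emptyset\}.$$

This is an open cone contained in $\operatorname{int}R_{LCP}(M)$. If it contains $0$, it equals $R^n$.

**Definition 2.1** Let $C\subseteq R^n$. A continuous function $\Phi:R^n\times R^n\to[0,\infty)$ is a *potential on $C$ with constant $K$* if

* **(P1)** $|\Phi(p,y)-\Phi(q,y)|\le K\|p-q\|$ for all $p,q,y\in R^n$;
* **(P2)** for all $q\in C$ and $y\in R^n$, there is $z\in\mathrm{SOL}(q,M)$ with $\Phi(q,z)+\|z-y\|\le\Phi(q,y)$.

We say that $y$ is *stable at $q$* for $\Phi$ if

$$\Phi(q,y)\le\Phi(q,z)+\tfrac23\|z-y\|\quad\text{for all }z\in R^n.\tag{2.1}$$

If $y$ is stable at $q\in C$, the point $z$ in (P2) satisfies $\|z-y\|\le\frac23\|z-y\|$. Hence

$$y\text{ is stable at }q\in C\quad\Longrightarrow\quad y\in\mathrm{SOL}(q,M).\tag{2.2}$$

The first theorem turns the qualitative property of persistence into a potential. It is stated for general polyhedral multifunctions because the induction requires this.

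**Theorem 2.1** *Let $\Gamma\subseteq H\times R^n$ be a nonempty finite union of polyhedral cones. Let $C\subseteq H$ be a closed cone with $C\setminus\{0\}\subseteq\operatorname{dom}\Gamma^\circ$. Then there are finitely many linear maps $S_\alpha:H\to R^n$ and nonnegative, positively homogeneous, piecewise linear functions $p_\alpha$ on $H$ such that, for all $q\in C$ and all $\alpha$,*

$$S_\alpha q\notin\Gamma(q)\quad\Longrightarrow\quad p_\beta(q)+\|S_\beta q-S_\alpha q\|<p_\alpha(q)\ \text{ for some }\beta.\tag{2.3}$$

*In particular, if $C$ is a closed cone in $\Omega(M)\cup\{0\}$, then there is a potential on $C$ of the form*

$$\Phi(q,y)=\min_\alpha\{p_\alpha(q)+\|y-S_\alpha q\|\}.\tag{2.4}$$

**Proof:** We use induction on $\dim H$. If $C=\{0\}$, and in particular if $\dim H=0$, take the single pair $S=0$, $p=0$.

*Step 1: a local family.* Fix a unit vector $a\in C$ and $b\in\Gamma^\circ(a)$. Near $(a,b)$, the set $\Gamma$ coincides with $(a,b)+\mathcal T$, where $\mathcal T$ is a finite union of polyhedral cones. Translating the part of $\Gamma^\circ$ near $(a,b)$ shows that $(0,0)\in\mathcal T^\circ$. Thus $\operatorname{dom}\mathcal T^\circ$ is an open cone containing $0$, so it equals $H$.

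Choose a linear functional $\ell$ on $H$ with $\ell(a)=1$, and put

$$H'=\ker\ell,\qquad \pi q=q-\ell(q)a,\qquad \mathcal T'=\mathcal T\cap(H'\times R^n).$$

The restriction of $\mathcal T^\circ$ to $H'$ is an lsc subset of $\mathcal T'$ with domain $H'$. By induction, there is a finite family $(S'_\gamma,p'_\gamma)$ that satisfies (2.3) for $\mathcal T'$ on all of $H'$. Define

$$S_{a,\gamma}q=\ell(q)b+S'_\gamma\pi q.$$

For $\ell(q)>0$ we have

$$(q,S_{a,\gamma}q)=\ell(q)\big[(a,b)+(\pi q,S'_\gamma\pi q)/\ell(q)\big].$$

Hence there is $\varepsilon>0$ such that, on the open cone $O_a=\{q:\|\pi q\|<\varepsilon\ell(q)\}$ and for every $\gamma$,

$$S'_\gamma\pi q\in\mathcal T'(\pi q)\quad\Longrightarrow\quad S_{a,\gamma}q\in\Gamma(q).\tag{2.5}$$

*Step 2: patching.* Put $r_a(q)=\max\{0,\|\pi q\|-\varepsilon\ell(q)/2\}$. This function vanishes near $a$ and is positive at every nonzero point of the closed cone $H\setminus O_a$. So $r_a(q)\ge c_a\|q\|$ on $H\setminus O_a$ for some $c_a>0$.

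By compactness of the unit sphere of $C$, we can choose finitely many vectors $a$ such that at each $q\in C$ at least one $r_a$ vanishes. For these vectors, let $\rho\|q\|$ be a common bound for all $\|S_{a,\gamma}q\|$ and all $p'_\gamma(\pi q)$. Take $\Lambda$ with $\Lambda c_a>3\rho$ for all of them, and set

$$p_{a,\gamma}(q)=p'_\gamma(\pi q)+\Lambda r_a(q).$$

Suppose that $q\in C$, $\alpha=(a,\gamma)$ and $S_\alpha q\notin\Gamma(q)$. Then $q\ne0$. If $q\in O_a$, then (2.5) and the induction hypothesis give an index $\beta=(a,\gamma')$ that satisfies (2.3). If $q\notin O_a$, take any $\beta=(a',\gamma')$ with $r_{a'}(q)=0$. Then

$$p_\beta(q)+\|S_\beta q-S_\alpha q\|\le3\rho\|q\|<\Lambda c_a\|q\|\le p_\alpha(q).$$

This proves (2.3).

*Step 3: the potential.* Let $\Gamma=\Gamma_M$. The function (2.4) satisfies (P1) with $K=\max_\alpha(\operatorname{Lip}p_\alpha+\|S_\alpha\|)$.

Given $q\in C$ and $y$, let $\alpha$ attain the minimum in (2.4), and apply (2.3) repeatedly. The value of $p$ decreases strictly, so the process stops at an index $\beta$ with $z:=S_\beta q\in\mathrm{SOL}(q,M)$. The triangle inequality gives $p_\beta(q)+\|z-S_\alpha q\|\le p_\alpha(q)$. Therefore

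$$\Phi(q,z)+\|z-y\|\le p_\beta(q)+\|z-S_\alpha q\|+\|S_\alpha q-y\|\le\Phi(q,y).\qquad\blacksquare$$

Outside $\Omega(M)$, no selection rule can keep the variation finite, even if the whole path $q(\cdot)$ is known in advance.

**Proposition 2.1** *If $q_0\notin\Omega(M)$, there is a Lipschitz function $g$ on $[0,1]$ with $g(0)=q_0$ and the following property. For no $\tau>0$ is there a function $y$ of bounded variation with $y(t)\in\mathrm{SOL}(g(t),M)$ on $[0,\tau]$.*

**Proof:** By a *path* we mean a 1-Lipschitz map $\gamma:[0,s]\to R^n$, and we call $s>0$ its duration. A *lift* of $\gamma$ is a function $y$ with $y(t)\in\mathrm{SOL}(\gamma(t),M)$ for all $t$.

Call $v$ *good at $q$* if for every $\varepsilon>0$ there is $\delta>0$ such that every path from $q$ of duration at most $\delta$ has a lift with

$$\|y(0)-v\|+\operatorname{Var}y\le\varepsilon.$$

Since $\mathrm{SOL}(q,M)$ is closed, good points belong to it.

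*Claim. Let $Y$ be a compact set that contains no good point at $q$, and let $\rho,\delta>0$. Then some loop at $q$ of duration at most $\delta$ has no lift with values in $Y$ and variation at most $\rho$.*

For each $v\in Y$ there are $\varepsilon_v>0$ and arbitrarily short paths from $q$ whose lifts all satisfy $\|y(0)-v\|+\operatorname{Var}y>3\varepsilon_v$. By retracing these paths, we may take them to be loops. Cover $Y$ by finitely many balls with centers $v_j$ and radii $\varepsilon_j:=\varepsilon_{v_j}$, and let $\varepsilon=\min_j\varepsilon_j$. Concatenate one such loop $\gamma_j$ for each $j$ into a loop $\gamma$.

Suppose a lift of $\gamma$ starts in the $j$th ball and has variation at most $\varepsilon$. It then enters $\gamma_j$ within distance $2\varepsilon_j$ of $v_j$, which contradicts the choice of $\gamma_j$. Thus every lift of $\gamma$ that starts in $Y$ has variation greater than $\varepsilon$. Now repeat $\gamma$ exactly $\lceil\rho/\varepsilon\rceil$ times, choosing the $\gamma_j$ so short that the total duration is at most $\delta$. This proves the claim.

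Next we show that the good points form an lsc set. Let $v$ be good at $q$, let $\varepsilon$ and $\delta$ be as in the definition, and let $\|q'-q\|\le\delta/2$. Take any loop at $q'$ of duration at most $\delta/2$, and precede it by the segment from $q$ to $q'$. We see that the loop has a lift of variation at most $\varepsilon$ in the closed ball of radius $\varepsilon$ about $v$. By the claim, this ball contains a good point at $q'$.

Good points are therefore persistent, so there is none at $q_0$. For $k\ge1$, apply the claim at $q_0$ with $Y=\{\|v\|\le k\}$, $\rho=k$ and $\delta=2^{-k}$. Let $g$ run through the resulting loop within $[2^{-k},2^{1-k}]$, and let $g=q_0$ at all other times. Then $g$ is 1-Lipschitz. A lift of bounded variation on $[0,\tau]$ is bounded, so it contradicts the choice of the $k$th loop for large $k$. $\blacksquare$

### 2.1 Generic matrix

Put

$$E=[\,I,\,-M\,]\in R^{n\times2n},\qquad Z=\{z=(w,y)\ge0: w^Ty=0\}.$$

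The solutions of LCP$(q,M)$ correspond to the points $z\in Z$ with $Ez=q$. For $U\subseteq\{1,\dots,2n\}$, let

$$W(U)=\{u\in R^n:(u^TE)_j=0\text{ for all }j\notin U\}.$$

Thus $W(U)^\perp$ is spanned by the columns of $E$ with indices outside $U$.

A family $U_1,\dots,U_r$ with all $|U_k|>n$ is called *sparse* if

$$\Big|\bigcup_{k\in\mathcal K}U_k\Big|-n\ \ge\ \sum_{k\in\mathcal K}(|U_k|-n)\quad\text{for every nonempty }\mathcal K\subseteq\{1,\dots,r\}.\tag{2.6}$$

This forces $r\le n$, so there are finitely many sparse families. We call $M$ *generic* if

* **(G1)** any $n$ columns of $E$ are linearly independent;
* **(G2)** the sum $W(U_1)+\dots+W(U_r)$ is direct for every sparse family.

Under (G1), we have $\dim W(U)=|U|-n$ whenever $|U|\ge n$.

**Lemma 2.1** *The matrices that are not generic form a proper algebraic subset of $R^{n\times n}$.*

**Proof:** Condition (G1) says that all minors of $M$ are nonzero. Under (G1), Cramer's rule gives bases of the spaces $W(U_k)$ whose entries are polynomials in $M$. So, for a fixed sparse family, (G2) is the nonvanishing of a polynomial. It suffices to find, for each sparse family, one $M$ that satisfies (G1) and makes the sum direct.

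Let $c_k=|U_k|-n$. Form an $n\times2n$ matrix $F$ that has $c_k$ rows with support $U_k$ for each $k$, and $n-\sum_kc_k$ further rows with full support. Take its nonzero entries algebraically independent. By (2.6), the supports of any $\nu\ge1$ rows cover at least $n+\nu$ columns. Hall's condition therefore holds in every $n\times n$ submatrix, and all these submatrices are nonsingular.

Write $F=G[\,I,-M\,]$ with $G$ nonsingular. Then $M$ satisfies (G1). The $c_k$ rows of $G$ that belong to $U_k$ lie in $W(U_k)$, so they form a basis of it. Since the rows of $G$ are independent, the sum is direct. $\blacksquare$

**Lemma 2.2** *Let $M$ be generic, and let $z^1,\dots,z^r$ be distinct vectors with $Ez^k=q$. Suppose that each set $U_k=\{j:z^k_j=0\}$ has more than $n$ elements. Then the sum $W(U_1)+\dots+W(U_r)$ is direct.*

**Proof:** By (G2), it suffices to show that the family is sparse. Suppose it is not. Consider all non-sparse families $(U'_k)_{k\in\mathcal K}$ with $U'_k\subseteq U_k$ and $|U'_k|>n$, and take one that minimizes $\sigma=\sum_k(|U'_k|-n)$. Then $|\mathcal K|\ge2$, and $U=\bigcup_kU'_k$ satisfies $|U|-n\le\sigma-1$.

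Remove one element from one of the sets, and discard that set if its size falls to $n$. By minimality, the new family is sparse. Its subspaces lie in $W(U)$, and their direct sum has dimension $\sigma-1\ge\dim W(U)$. Hence they span $W(U)$.

The vector $q=Ez^k$ is orthogonal to $W(U_k)$ for every $k$, so $q\perp W(U)$. Thus $q=Ez$ for some $z$ that vanishes on $U$. For $k\in\mathcal K$, the vector $z-z^k$ lies in $\ker E$ and has fewer than $n$ nonzero entries. By (G1), $z=z^k$ for all $k\in\mathcal K$, which is a contradiction. $\blacksquare$

**Theorem 2.2** *If $M$ is generic, then $\Omega(M)=\operatorname{int}R_{LCP}(M)$.*

**Proof:** By (G1), each LCP$(q,M)$ has finitely many solutions. Moreover, there is a constant $c$ such that

$$\|\zeta\|\le c\|E\zeta\|\quad\text{whenever $\zeta$ has at most $n$ nonzero entries.}\tag{2.7}$$

Let $z\in Z$ have zero set $U$. Near $z$, the set $Z$ coincides with $z+\mathcal T(z)$, where $\mathcal T(z)$ is its tangent cone. Vectors in $\mathcal T(z)$ have at most $n$ nonzero entries, and their entries outside $U$ are unrestricted. So the cone $D(z)=E\,\mathcal T(z)$ satisfies

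$$D(z)+W(U)^\perp=D(z).\tag{2.8}$$

Call $z$ *covering* if $D(z)=R^n$. By (2.8), this holds whenever $|U|=n$. By (2.7), if $z$ is covering, then $E$ maps every neighborhood of $z$ in $Z$ onto a neighborhood of $Ez$.

*Claim. If $Y\subseteq Z$ is closed and $q\in\operatorname{int}E(Y)$, then $Y$ contains a covering point $z$ with $Ez=q$.*

Let $z^1,\dots,z^r$ be the points of $Y$ that $E$ maps to $q$, and suppose that none is covering. Their zero sets satisfy $|U_k|>n$. Choose $d_k\notin D(z^k)$ for each $k$. By Lemma 2.2, there is a single vector $d$ with

$$d-d_k\in W(U_k)^\perp\quad\text{for all }k.$$

By (2.8), $d$ belongs to none of the cones $D(z^k)$.

On the other hand, for small $t>0$ we have $q+td=Ez(t)$ with $z(t)\in Y$. By (2.7), the points $z(t)$ are bounded, so they converge to some $z^k$ along a sequence $t\downarrow0$. Then $z(t)-z^k\in\mathcal T(z^k)$ for small $t$ in this sequence, which gives $td\in D(z^k)$. This contradiction proves the claim.

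Now take $Y$ to be a small closed neighborhood in $Z$ of a covering point $z$. The claim shows that every $q'$ near $Ez$ has a covering solution in $Y$. Hence the covering solutions form an lsc subset of $\Gamma_M$. Taking $Y=Z$ shows that the domain of this subset contains $\operatorname{int}R_{LCP}(M)$. $\blacksquare$

### 2.2 Nondegenerate matrix of nonzero degree

Let $M$ be nondegenerate. For $J\subseteq\{1,\dots,n\}$, let $D_J$ be the diagonal matrix whose diagonal is the indicator of $J$. Put

$$S_J=-(I-D_J+D_JM)^{-1}D_J .$$

These are the Jacobians used in [6]. Every solution of LCP$(q,M)$ has the form $S_Jq$, and $\|S_J\|=\|M_{J,J}^{-1}\|$ for $J\ne\emptyset$.

The *complementary matrix* of $J$ has $j$th column $-M_{\cdot,j}$ for $j\in J$, and the $j$th unit vector for $j\notin J$. We call $q$ *regular* if it lies in no hyperplane spanned by $n-1$ columns of a complementary matrix.

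For regular $q$, all solutions are strictly complementary. Give a solution with support $J$ the sign of $\det M_{J,J}$, with sign $+1$ for $J=\emptyset$. The sum of these signs does not depend on $q$ and is called the *degree* of $M$ [7, Chapter 6]. For example, a nondegenerate strictly copositive matrix has degree one, since $y=0$ is the only solution for $q>0$.

Suppose that $\deg M\ne0$. Call a solution *major* if its sign is that of $\deg M$, and *minor* otherwise. For regular $q$, form a list of all the minor solutions together with one extra point $y$. Define

$$\Phi(q,y)=\min_\iota\sum_{v\text{ in the list}}\|v-\iota(v)\|,\tag{2.9}$$

where $\iota$ ranges over the injective maps from the list to the major solutions.

**Theorem 2.3** *If $M$ is nondegenerate and $\deg M\neq0$, then (2.9) extends continuously to a potential on $R^n$ with constant*

$$K=\sum_{J\ne\emptyset}\|M_{J,J}^{-1}\|.$$

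**Proof:** We use two properties of the optimal assignment cost.

(a) If the points are moved, the cost changes by at most the sum of their displacements.

(b) The cost does not change if the same point $v$ is added to both sides. It cannot increase, since $v$ may be assigned to itself. It cannot decrease, since pairs $u\mapsto v$ and $v\mapsto u'$ may be replaced by $u\mapsto u'$, and the pair $v\mapsto u'$ may be dropped if nothing is assigned to $v$.

Let $p$ and $q$ be regular. Assume first that the segment $[p,q]$ avoids all subspaces spanned by $n-2$ columns of a complementary matrix. The segment contains finitely many nonregular points. Between them, each solution moves along one of the maps $S_J$. By (a), $\Phi(\cdot,y)$ is $K$-Lipschitz on each such piece.

At a nonregular point $q^*$ of the segment, consider any solution $v$. If $v$ is strictly complementary, it continues to both sides with the same sign. Otherwise it has exactly one degenerate index $i$, and it belongs to exactly two index sets, $J$ and $J\cup\{i\}$. Their complementary cones have a common facet, which the segment crosses transversally at the relative interior point $q^*$.

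The complementary matrix of $J$ has determinant $(-1)^{|J|}\det M_{J,J}$. So the two cones lie on opposite sides of the facet exactly when the two principal minors have the same sign. Hence either one solution passes through $v$ and keeps its sign, or a major and a minor solution meet at $v$ and exist on one side only. By (b), the two one-sided limits of $\Phi(\cdot,y)$ at $q^*$ agree.

This proves (P1) for the pair $p,q$. Such pairs are dense, and $\Phi(\cdot,y)$ is continuous at regular points, so (P1) holds for all regular pairs. Also, $\Phi$ is 1-Lipschitz in $y$ by (a). Thus $\Phi$ extends continuously to $R^n\times R^n$, and (P1) is preserved.

For regular $q$, let $z=\iota(y)$ in an optimal assignment. Replacing the extra point $y$ by $z$ gives $\Phi(q,z)\le\Phi(q,y)-\|z-y\|$, which is (P2). For other $q$, pass to the limit, using $\|z\|\le K\|q\|$ and the closedness of $\Gamma_M$. $\blacksquare$

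**Remark 2.1** Let $M$ be a Z-matrix. By [6, Theorem 2.3], the least-element solution $s(q)$ is Lipschitz on $R_{LCP}(M)$ with an explicit constant $\mathcal L$. Extend $s$ componentwise to $R^n$ with the same constant. Then $\Phi(q,y)=\|y-s(q)\|$ is a potential on $R_{LCP}(M)$ with $K=\mathcal L$, and $s(q)$ is the only stable point at $q$. With this potential and $\theta=0$, scheme (1.3) becomes the least-element scheme of [6].

## 3 Convergence of the time-stepping scheme

Let $\Phi$ be a potential on $C$ with constant $K$. We assume that

$$3h\kappa\le1,\qquad\text{where }\ \kappa=\|A\|+K\|B\|\|N\|.\tag{3.1}$$

We start (1.3) from

$$x^0=x_0,\qquad q^0=Nx_0+g(0),\qquad y^0\in\operatorname*{argmin}_v\{\Phi(q^0,v)+\tfrac13\|v\|\}.$$

In this section, $c$ denotes constants that depend on the data of (1.1) and on $\Phi$, but not on $h$ or on the choice of minimizers.

**Lemma 3.1** *The scheme (1.3) is well defined for $i=0,\dots,N_h-1$, and each $y^i$ is stable at $q^i$. In particular, (1.2) holds whenever $q^{i+1}\in C$. Moreover,*

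$$\max_i(\|x^i\|+\|y^i\|)+\sum_i\|y^{i+1}-y^i\|\le c,\qquad\|x^{i+1}-x^i\|\le ch.\tag{3.2}$$

**Proof:** We have

$$X_i(v)-x^i=h\,(I-h(1-\theta)A)^{-1}\big(Ax^i+Bv+f(t_{i+1})\big).\tag{3.3}$$

By (3.1), it follows that

$$K\|Q_i(v)-Q_i(v')\|\le\frac{hK\|N\|\|B\|}{1-h\|A\|}\|v-v'\|\le\tfrac13\|v-v'\|.$$

The function minimized in (1.3) is continuous and coercive, so a minimizer exists. For every $z$, minimality and (P1) give

$$\Phi(q^{i+1},y^{i+1})\le\Phi(Q_i(z),z)+\tfrac13\|z-y^{i+1}\|\le\Phi(q^{i+1},z)+\tfrac23\|z-y^{i+1}\|.$$

Thus $y^{i+1}$ is stable at $q^{i+1}$. Stability of $y^0$ follows from the triangle inequality. The statement about (1.2) follows from (2.2).

To prove (3.2), put

$$\eta_i=1+\|x^i\|+\Phi(q^i,y^i)+\tfrac13\Big(\|y^0\|+\sum_{j<i}\|y^{j+1}-y^j\|\Big).$$

Then $\|y^i\|\le3\eta_i$. By (3.3) and the Lipschitz continuity of $g$, we have $\|Q_i(y^i)-q^i\|\le ch\eta_i$. Comparing $y^{i+1}$ with $v=y^i$ in (1.3) gives

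$$\Phi(q^{i+1},y^{i+1})+\tfrac13\|y^{i+1}-y^i\|\le\Phi(Q_i(y^i),y^i)\le\Phi(q^i,y^i)+ch\eta_i .$$

Hence $\|y^{i+1}\|\le c\eta_i$, and then $\|x^{i+1}-x^i\|\le ch\eta_i$ by (3.3). Together these inequalities give $\eta_{i+1}\le(1+ch)\eta_i$. Since $\eta_0\le1+\|x_0\|+\Phi(q^0,0)$, the bounds (3.2) follow. $\blacksquare$

Let $x^h$ be the piecewise linear interpolant of the points $x^i$. Put $y^h(0)=y^0$ and $y^h(t)=y^{i+1}$ on $(t_i,t_{i+1}]$. By (3.2), on each interval $(t_i,t_{i+1}]$ we have

$$\|\dot x^h-Ax^h-By^h-f\|\le ch\ \text{ a.e.},\qquad\|Nx^h+g-q^{i+1}\|\le ch.\tag{3.4}$$

We call $(x,y)$ a *$C$-solution* if it has all the properties of a BV solution on $[0,T]$, except that $y(t)\in\mathrm{SOL}(q(t),M)$ is required only when $q(t)\in C$.

**Theorem 3.1** *Let $\Phi$ be a potential on $C$, and let the step sizes satisfy (3.1).*

*(i) Every sequence $h\to0$ has a subsequence along which $x^h\to x$ uniformly and $y^h(t)\to y(t)$ for every $t$. The limit is a $C$-solution, and $y(t)$ is stable at $q(t)$ for every $t$.*

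*(ii) For each $h$ there is a $C$-solution $(x,y)$ such that*

$$\sup_{t\in[0,T]}\big(\|x^h(t)-x(t)\|+\|y^h(t)-y(t)\|\big)\le ch.\tag{3.5}$$

*(iii) If $q^0\in\operatorname{int}C$, there is $T_0>0$, independent of $h$, such that on $[0,T_0]$ the iterates satisfy (1.2) and the pairs in (i) and (ii) are BV solutions of (1.1). If $C=R^n$, we may take $T_0=T$.*

**Proof:** (i) By (3.2), the Arzelà–Ascoli theorem and Helly's selection theorem give a convergent subsequence. Its limit has $x$ Lipschitz and $y$ of bounded variation. By (3.4) and dominated convergence, the differential equation holds.

For each $t$, the vector $y^h(t)$ is stable at a point that converges to $q(t)$. Since $\Phi$ is continuous, (2.1) passes to the limit. Now apply (2.2).

(ii) For each $i$, define

$$\Phi_i(q,v)=6\Phi(q,v)+5\|v-y^{i+1}\|.$$

This is a potential on $C$ with constant $6K$. Indeed, for the point $z$ given by (P2) at $(q,v)$,

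$$\Phi_i(q,z)\le6\Phi(q,v)-6\|z-v\|+5\|v-y^{i+1}\|+5\|z-v\|=\Phi_i(q,v)-\|z-v\|.$$

Apply (i) with $\Phi_i$ on $[t_i,t_{i+1}]$, successively for $i=0,1,\dots$, each time starting from the state reached at $t_i$. Keep the resulting multiplier on $(t_i,t_{i+1}]$, and set $y(0)=y^0$. This produces a $C$-solution $(x,y)$.

Fix $t\in(t_i,t_{i+1}]$ and put $\rho=\|y(t)-y^{i+1}\|$. The vector $y(t)$ is stable at $q(t)$ for $\Phi_i$, and $y^{i+1}$ is stable at $q^{i+1}$ for $\Phi$. Therefore

$$
\begin{aligned}
6\Phi(q(t),y(t))+5\rho&\le6\Phi(q(t),y^{i+1})+\tfrac23\rho,\\
6\Phi(q^{i+1},y^{i+1})&\le6\Phi(q^{i+1},y(t))+4\rho .
\end{aligned}
$$

Adding these inequalities and using (P1) twice, we get $\rho/3\le12K\|q(t)-q^{i+1}\|$. By (3.4),

$$\|y(t)-y^h(t)\|\le36K\|N\|\,\|x(t)-x^h(t)\|+ch.\tag{3.6}$$

Hence, almost everywhere,

$$\|\dot x-\dot x^h\|\le(\|A\|+36K\|B\|\|N\|)\,\|x-x^h\|+ch.$$

Gronwall's inequality and (3.6) now give (3.5).

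(iii) By (3.2) and (3.5), all the pairs in question are bounded independently of $h$. Therefore $\|q^i-q^0\|\le ct_i$ and $\|q(t)-q^0\|\le ct$. Choose $T_0$ so that the ball of radius $cT_0$ about $q^0$ lies in $C$. $\blacksquare$

The exact solution in (3.5) may depend on $h$, since (1.1) can have many solutions. If the BV solution is unique, then (3.5) is the usual first-order error bound on the interval given by (iii).

**Remark 3.1** For the potentials (2.4) and (2.9), the minimization in (1.3) reduces to finitely many candidates. For (2.4), stability forces $y^{i+1}=S_\alpha q^{i+1}$, where $\alpha$ attains the minimum. For (2.9), we have $y^{i+1}=S_Jq^{i+1}$ for some $J$.

Each candidate matrix $S$ satisfies $\|S\|\le K$. It determines $x^{i+1}$ through a linear system with matrix $I-h[(1-\theta)A+BSN]$, which is nonsingular by (3.1). For $S=S_J$ and $\theta=0$, this is the generalized Newton matrix of [6]. The potential decides which of these Newton steps to accept.

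## 4 Solvability of the DLCS

Fix $M$. In this section, "every DLCS" refers to all choices of $m,A,B,N,x_0,T$ and of Lipschitz functions $f,g$.

**Theorem 4.1** *For any $M\in R^{n\times n}$ and $q_0\in R^n$, the following statements are equivalent.*

*(i) $q_0\in\Omega(M)$.*

*(ii) There is a potential on a neighborhood of $q_0$.*

*(iii) Every DLCS with $Nx_0+g(0)=q_0$ has a BV solution on some interval $[0,T_0]$ with $T_0>0$.*

*Moreover, $\Omega(M)=R^n$ if and only if every DLCS has a BV solution on all of $[0,T]$. This holds in particular if $M$ is nondegenerate and $\deg M\neq0$.*

**Proof:** If $\Omega(M)=R^n$, Theorem 2.1 gives a potential on $R^n$. Otherwise $0\notin\Omega(M)$, and we define

$$C_k=\{q:\operatorname{dist}(q,R^n\setminus\Omega(M))\ge\|q\|/k\},\qquad k=1,2,\dots.\tag{4.1}$$

These are closed cones in $\Omega(M)\cup\{0\}$, and their interiors cover $\Omega(M)$. So (i) implies (ii) by Theorem 2.1.

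Theorem 3.1 shows that (ii) implies (iii). Proposition 2.1, applied to a DLCS with $N=0$, shows that (iii) implies (i). The global statement follows in the same way with $C=R^n$. The last assertion follows from Theorems 2.3 and 3.1. $\blacksquare$

**Theorem 4.2** *Let $M$ be generic. By Lemma 2.1, this excludes only a proper algebraic set of matrices.*

*(i) Suppose that $Nx_0+g(0)\in\operatorname{int}R_{LCP}(M)$. Then there are a potential and $T_0>0$ such that, for all $h$ satisfying (3.1), the scheme (1.3) solves (1.2) on $[0,T_0]$. On this interval it satisfies (3.5) with a BV solution $(x,y)$.*

*(ii) Under the same assumption, either (1.1) has a BV solution on $[0,T]$, or there are $T^*\in(0,T]$ and a pair $(x,y)$ with the following properties. The pair is a BV solution on every $[0,\tau]$ with $\tau<T^*$, and $q(t)$ converges to a boundary point of $R_{LCP}(M)$ as $t\uparrow T^*$.*

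*(iii) Every DLCS has a solution on $[0,T]$ if and only if $M$ is a Q-matrix. In that case the solution can be chosen BV, and (i) holds with $T_0=T$.*

**Proof:** Statement (i) follows from Theorems 2.2, 4.1 and 3.1. The same theorems give the "if" part of (iii). For the "only if" part, take $N=0$ and $g$ constant.

For (ii), we may assume that $\Omega(M)\ne R^n$. Choose $k$ with $q(0)\in\operatorname{int}C_k$, where $C_k$ is given by (4.1). Follow a $C_k$-solution until time $T$ or until the first time $\tau_k$ at which $q(t)\in\partial C_k$. If $q(\tau_k)=0$, we have reached a boundary point of $R_{LCP}(M)$. Otherwise $q(\tau_k)\in\operatorname{int}C_{k+1}$, and we continue with a $C_{k+1}$-solution.

If this process does not stop, then $\tau_k$ increases to some $T^*\le T$. By (2.7), $\|y(t)\|\le c\|q(t)\|$. Gronwall's inequality shows that $x$ is Lipschitz on $[0,T^*)$, so $q(t)$ has a limit at $T^*$. This limit belongs to the closed set $R_{LCP}(M)$. It is not an interior point, because

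$$\operatorname{dist}(q(\tau_k),R^n\setminus\Omega(M))=\|q(\tau_k)\|/k\to0.\qquad\blacksquare$$

The next example shows that jumps of $y$ are unavoidable and that the choice of selection rule matters.

**Example 4.1** Let $m=1$, $A=0$, $f=0$, $x_0=1/3$, and

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad B=(-1,\ 1),\qquad N=\begin{pmatrix}-1\\1\end{pmatrix},\qquad g=\begin{pmatrix}-1\\-1\end{pmatrix}.$$

The solutions of LCP$(Nx+g,M)$ and the corresponding velocities are as follows.

| $y$ | range of $x$ | $By$ |
|---|---|---|
| $(1+x,\ 0)$ | $x\ge-1/3$ | $-1-x$ |
| $(1/3-x,\ 1/3+x)$ | $-1/3\le x\le1/3$ | $2x$ |
| $(0,\ 1-x)$ | $x\le1/3$ | $1-x$ |

A solution with continuous $y$ must start on the first branch. It reaches $x=-1/3$ at time $\ln2$ and cannot be continued without a jump.

The solution of least Euclidean norm lies on the middle branch whenever that branch exists. Let $v(x)$ be its velocity. For $0<h<1$, the equation $u=1/3+hv(u)$ has no solution. Thus the implicit least-norm scheme, in the form [6, (1.9)], cannot take its first step. The explicit recursion $x^{i+1}=x^i+hv(x^i)$ converges to the constant $1/3$. This is not a solution, since the only velocities available there are $2/3$ and $-4/3$.

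The matrix $M$ is nondegenerate and has degree one. Theorem 2.3 gives $K=3$, so $\kappa=6$. For every $T$ and every $h\le1/18$, scheme (1.3) is within $O(h)$ of a BV solution on $[0,T]$.

Finally, we show that genericity cannot be dropped from Theorem 4.2, even if we ask only for an integrable multiplier.

**Theorem 4.3** *There is a DLCS with $m=4$, $n=6$, a strictly copositive matrix $M$, $f=0$ and Lipschitz $g$ that has no solution on any interval $[0,\tau]$, $\tau>0$. For this DLCS, every step of (1.2) is solvable when $h$ is small.*

**Proof:** *Step 1: the input.* We construct a measurable function $\chi:R\to\{0,1\}$ that takes each of its two values on a set of measure at least $c_0\delta^{3/2}$ in every interval of length $\delta\le1$, where $c_0>0$.

For $k\ge1$, let

$$G_k=\bigcup_{j\in\mathbb Z}\big[\,j16^{-k},\ j16^{-k}+64^{-k}\big).$$

This set has density $4^{-k}$, so almost every $t$ lies in only finitely many $G_k$. Put $\chi(t)=1$ if the largest $k$ with $t\in G_k$ exists and is even, and $\chi(t)=0$ otherwise.

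If $\Delta$ is a component of $G_k$, then

$$\sum_{l>k}|\Delta\cap G_l|\le\sum_{l>k}\big(4^{-l}|\Delta|+64^{-l}\big)\le\big(\tfrac1{12}+\tfrac1{63}\big)|\Delta|<\tfrac12|\Delta|.$$

So on at least half of $\Delta$, the value of $\chi$ is determined by the parity of $k$.

Given $\delta\le1$, let $k\ge1$ be the least integer with $2\cdot16^{-k}\le\delta$. Then $16^{-k}>\delta/32$. Every interval of length $\delta$ contains a component of $G_k$ and a component of $G_{k+1}$. Hence $\chi$ takes each value there on a set of measure at least $\frac12\,64^{-k-1}\ge c_0\delta^{3/2}$. We set $\gamma(t)=\int_0^t(1-\chi)$.

*Step 2: the system.* Let $M=\operatorname{diag}(M_0,M_0)$ with

$$M_0=\begin{pmatrix}1&1&0\\1&1&0\\-1&1&1\end{pmatrix}.$$

For $y\ge0$ and $\sigma=y_1+y_2$, we have $y^TM_0y\ge\sigma^2-\sigma y_3+y_3^2$. So $M$ is strictly copositive.

The matrix $M+hN(I-h(1-\theta)A)^{-1}B$ of the one-step LCP is then strictly copositive for small $h$. Strictly copositive matrices are Q-matrices [7, Section 3.8], so (1.2) is solvable.

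Take $T=1$, $x=(s,r,z,w)$, $x_0=0$, and

$$
\begin{gathered}
\dot s=r+y_6,\qquad\dot r=y_2-y_1,\qquad\dot z=y_1-y_3,\qquad\dot w=y_5-y_4,\\
Nx+g(t)=\big(-1-s,\ -1+s,\ 0,\ -1-w+\gamma(t),\ -1+w-\gamma(t),\ -z\big)^T.
\end{gathered}
$$

Let $\operatorname{Sign}$ be the sign function with $\operatorname{Sign}0=[-1,1]$. The first block of the LCP gives

$$y_1+y_2=1+|s|,\qquad u:=y_1-y_2\in s+\operatorname{Sign}s,\qquad y_3=\max(u,0).$$

Hence $\dot z=\min(y_1,y_2)\in[0,\frac12]$, and $\dot z=0$ when $s\ne0$. With $e=w-\gamma$, the second block gives

$$y_4+y_5=1+|e|,\qquad u':=y_4-y_5\in e+\operatorname{Sign}e,\qquad y_6=\max(z+u',0).$$

*Step 3: nonexistence.* Suppose that a solution exists on $[0,\tau]$. The formulas above show that $y$ is essentially bounded, so $x$ is Lipschitz. They also give $0\le z\le\frac12$.

Almost everywhere, $e\dot e=-e^2-|e|-(1-\chi)e\le0$. Hence $e\equiv0$ and $u'=\chi-1$ almost everywhere. It follows that $y_6=\chi z$, that is,

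$$\dot s=r+\chi z\quad\text{a.e.}\tag{4.2}$$

Suppose that $z(\tau)>0$. Since $\dot z=0$ almost everywhere on $\{s\ne0\}$, the set $Y=\{t:s(t)=0,\ z(t)>0\}$ has positive measure. Choose a density point $t\in Y$ at which $s$ is differentiable and (4.2) holds. Then $\dot s(t)=0$, so $r(t)+\chi(t)z(t)=0$.

Let $\delta\downarrow0$ with $t+\delta\in Y$. Since $r$ and $z$ are Lipschitz,

$$0=s(t+\delta)-s(t)=z(t)\int_t^{t+\delta}\big(\chi(\xi)-\chi(t)\big)\,d\xi+O(\delta^2).$$

The integrand does not change sign, so by Step 1 the integral has absolute value at least $c_0\delta^{3/2}$. This is a contradiction. Hence $z\equiv0$.

We now have $\dot s=r$ and $\dot r=-u$ with $u\in s+\operatorname{Sign}s$. The function $|s|+(s^2+r^2)/2$ has derivative zero almost everywhere. This is immediate where $s\neq0$, and on $\{s=0\}$ it holds because $r=\dot s=0$ almost everywhere there.

Thus $s\equiv r\equiv0$ and $u=0$ almost everywhere. But then $y_1=y_2=\frac12$ and $\dot z=\frac12$, which contradicts $z\equiv0$. $\blacksquare$

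By Theorem 4.1, replacing $M$ in this example by any sufficiently close nondegenerate matrix restores global existence.

## Final Remark

For almost every matrix $M$, the interior point condition alone gives a local solution of the DLCS and a first-order time-stepping scheme. The multiplier may jump, but its variation is bounded. For every matrix, the cone $\Omega(M)$ describes exactly where BV solutions exist for all data.

We make no claim about the cost of a step as $n$ grows. The constant in Theorem 2.3 and the number of candidates in Remark 3.1 can be exponential in $n$, and the potential of Theorem 2.1 comes from a compactness argument. It remains open to find potentials that can be evaluated efficiently for structured classes beyond those with a computable Lipschitz solution function.
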